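# Symmetry in the inverse Ising problem and the optimal objective function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The couplings of an Ising model can be reconstructed by minimising an objective function of the local fields. Using replicas and the calculus of variations, Berg found that the best objective function is a parabola with a specific offset. We give a short proof of this result from a symmetry: every objective function returns a multiple of the least-squares reconstruction plus a vector pointing in a random direction. The proof needs no replica ansatz, saddle-point equations, smoothness or convexity. Like Berg's formulas, it concerns the ensemble of samples defined by his small-coupling approximation. A supplement goes beyond this approximation and proves that a parabola, with a corrected offset, is also optimal for Boltzmann samples throughout the high-temperature phase.

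---

Recordings of neural activity, protein sequence alignments and other large data sets are often modelled by discrete variables with pairwise interactions. Finding the interactions from the data is the inverse Ising problem [1]. In its fully connected version, one observes $M$ independent configurations $s^1,\dots,s^M$ of $N$ spins $s_i=\pm1$, drawn from

$$P(s\mid J)\propto\exp\Big\{\sum_{i<j}J_{ij}s_is_j\Big\}.\tag{1}$$

The couplings $J_{ij}=J_{ji}$ are independent centred Gaussians of variance $q/N$, and $J_{ii}=0$. We take $N\to\infty$ with $M/N\to\alpha$. Limits of random quantities are limits in probability.

The likelihood is expensive to evaluate, so couplings are usually reconstructed one row at a time. Put $n=N-1$, let $h=(J_{1j})_{j>1}$ be the first row, and let $X$ be the $M\times n$ matrix with rows $x^\mu=(s_1^\mu s_j^\mu)_{j>1}$. The reconstruction of $h$ is the vector $w$ minimising

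$$\sum_{\mu=1}^M\rho(k^\mu),\qquad k^\mu=x^\mu\cdot w.\tag{2}$$

Pseudolikelihood [2] corresponds to $\rho(k)=\ln(1+e^{-2k})$, and interaction screening [3] to $\rho(k)=e^{-k}$.

Berg [4] asked which $\rho$ gives the smallest error. He computed a replica-symmetric free energy for general $\rho$, varied it under the constraint of three saddle-point equations, and obtained a parabola. Bachschmid-Romano and Opper [5] refined the constants by a non-rigorous cavity argument. For the closely related problem of classifying Gaussian mixtures, optimality of least squares was proved by Mai and Liao [6] and by Taheri, Pedarsani and Thrampoulidis [7]. It can fail for non-Gaussian data [8], for which a general theory with regularisation is given in [9].

The optimality arguments in [4–7] all begin by determining the asymptotic performance of an arbitrary $\rho$. In this paper we show that this step can be skipped. Our tools are sufficiency and invariance, which are classical in discriminant analysis [10]. Equivariance has also been used to describe the distribution of M-estimators [11] and of estimated discriminant directions [12]. Here we use it to compare all objective functions at once.

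**The ensemble of samples.** The result of [4] is formulated in a small-coupling approximation, which assigns to each sample the characteristic function $\langle e^{iy\cdot x}\rangle=e^{iy\cdot h-|y|^2/2}$. (See Section 1 of the supplement to [4], where our $q$ is written $q^\star$.) This is the same as specifying that

$$\text{given }h,\text{ the rows }x^\mu\text{ are independent with law }\mathcal N(h,I).\tag{3}$$

Berg's constants belong to this ensemble. As he notes, and as Theorem 2 confirms, they are only approximate for samples from (1). We work with (3) until stated otherwise.

**Order parameters.** The reconstruction error of [4] is

$$\epsilon^2=\frac{|w-h|^2}{|w||h|}=\frac{|w|}{|h|}+\frac{|h|}{|w|}-2\cos(w,h)\ \ge\ 2-2\cos(w,h),\tag{4}$$

with equality when $|w|=|h|$. It depends on $w$ through the order parameters $w\cdot h$ and $|w|^2$. We need to compute these for least squares only.

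Let $\alpha>1$, and write $\hat m=X^T\mathbf 1/M$ and $\hat\Sigma=X^TX/M$. The objective function $k^2-2\delta k$ gives $w=\delta b$, where

$$b=\hat\Sigma^{-1}\hat m=\frac{W^{-1}\hat m}{1+\hat m^TW^{-1}\hat m},\qquad W=\hat\Sigma-\hat m\hat m^T.$$

The law of large numbers gives $|h|^2\to q$, $\hat m\cdot h\to q$ and $|\hat m|^2\to q+1/\alpha$.

The sample covariance $W$ is a Wishart matrix independent of $(h,\hat m)$. Its extreme eigenvalues tend to $(1\pm\alpha^{-1/2})^2$, and the Marchenko–Pastur law gives $\frac1n\operatorname{tr}W^{-1}\to g$ and $\frac1n\operatorname{tr}W^{-2}\to g^3$, with $g=\alpha/(\alpha-1)$ [13]. By rotation invariance, $W^{-1}$ and $W^{-2}$ may be replaced by these numbers in bilinear forms in $h$ and $\hat m$. Since $1+g(q+1/\alpha)=g(1+q)$, we obtain

$$b\cdot h\to\frac q{1+q},\qquad |b|^2\to\frac{\alpha q+1}{(1+q)^2(\alpha-1)},\qquad \cos(b,h)\to c:=\sqrt{\frac{q(\alpha-1)}{\alpha q+1}}.\tag{5}$$

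**The optimal objective function.** Let $\rho$ be any continuous function, possibly depending on $N$. If (2) has several minimisers, choose the one with the smallest $|Xw|$, which is unique when $\rho$ is convex. If this rule does not single out a minimiser, put $w=0$, with $\cos(w,h)=0$ and $\epsilon=\infty$.

**Theorem 1 (Berg).** *In the ensemble (3), with $q>0$ and $\alpha>1$, every objective function satisfies*

$$\cos(w,h)\le c+o_P(1),\qquad \epsilon^2\ge2(1-c)-o_P(1).$$

*Both bounds are attained by*

$$\rho_{\rm opt}(k)=k^2-2\delta k,\qquad \delta=(1+q)\sqrt{\frac{q(\alpha-1)}{\alpha q+1}}.\tag{6}$$

*Proof.* Since (2) involves only the product $Xw$, the reconstruction obeys

$$w(XA)=A^{-1}w(X)\quad\text{for every invertible }A.\tag{7}$$

Condition on $h$, $\hat m$ and $\hat\Sigma$. The law (3) is invariant under $X\mapsto OX$ for orthogonal $O$ with $O\mathbf 1=\mathbf 1$. The matrices with given $\hat m$ and $\hat\Sigma$ form a single orbit of this group, because these statistics specify all scalar products among $\mathbf 1$ and the columns of $X$. The conditional law of $X$ is therefore the unique invariant probability measure on that orbit.

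Now let $A$ satisfy $A^T\hat\Sigma A=\hat\Sigma$ and $Ab=b$. Then $A^T\hat m=A^T\hat\Sigma Ab=\hat m$, so $X\mapsto XA$ maps the orbit to itself. It commutes with every $O$, and hence preserves the conditional law. By (7), the conditional law of $w$ is invariant under all such $A$, that is, under all rotations about the axis $b$ in the scalar product defined by $\hat\Sigma$. Thus

$$w=\lambda b+\xi,\tag{8}$$

where $\lambda$ is a random scalar and $\hat\Sigma^{1/2}\xi$, if nonzero, has a uniformly distributed direction in the hyperplane orthogonal to $\hat\Sigma^{1/2}b$.

A uniformly distributed unit vector has overlap $O_P(N^{-1/2})$ with any fixed unit vector, and $\hat\Sigma=W+\hat m\hat m^T$ has bounded condition number with high probability. So $\xi\cdot b$ and $\xi\cdot h$ are both $o_P(1)|\xi|$. It follows that

$$|w|^2=(1+o_P(1))\big(\lambda^2|b|^2+|\xi|^2\big),\qquad w\cdot h=\lambda\,b\cdot h+o_P(1)|\xi|.$$

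Hence $\cos(w,h)\le|\cos(b,h)|+o_P(1)$, and both bounds follow from (4) and (5). The function (6) gives $w=\delta b$. By (5), this vector has limiting cosine $c$ and limiting length $\sqrt q=\lim|h|$, so it attains them. ∎

Attaining the minimal error forces $|\xi|\to0$, so every optimal objective function returns $\delta b+o_P(1)$. Moreover, $\delta b$ has the best angle at every length. Any other error measure which decreases with $w\cdot h$ at fixed $|w|$ is therefore also minimised by a parabola.

**Reconstruction with a regularizer.** The same argument gives the regularised result of [4], for every $\alpha>0$. If $\gamma M|w|^2$ is added to (2), then (7) still holds for orthogonal $A$. Condition only on $h$ and $\hat m$. The centred rows $x^\mu-\hat m$ are jointly rotation invariant, so $X\mapsto XA$ preserves the conditional law whenever $A$ is orthogonal and fixes $\hat m$. Thus (8) holds with $\hat m$ in place of $b$ and $I$ in place of $\hat\Sigma$, and

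$$\cos(w,h)\le|\cos(\hat m,h)|+o_P(1)\to\sqrt{\frac{\alpha q}{\alpha q+1}}.$$

The parabola gives $w=\delta(\hat\Sigma+\gamma I)^{-1}\hat m$. It reaches this bound as $\gamma\to\infty$, with $\delta$ adjusted so that $|w|^2=q$.

**Beyond the small-coupling approximation.** Binary samples do not have the symmetry used above. However, one consequence of (8) survives: every reconstruction is nearly orthogonal to $\kappa h-b$, where $\kappa=\lim|b|^2/(b\cdot h)$. In the Supplemental Material we prove a form of this relation by removing one sample, and deduce the prediction of [5].

**Theorem 2.** *Let the samples be drawn from (1), with $0<q<1$ and $\alpha>1$, and put*

$$c_B^2=\frac{q(\alpha-1)}{q(\alpha-1)+(1+q)^2}.$$

*Let $\rho$ be a convex function which grows at most exponentially and has at most one minimum point. Then all minimisers of (2) satisfy $\epsilon^2\ge2(1-c_B)-o_P(1)$. The bound is attained by $k^2-2\delta k$ with $\delta=(1+q)c_B$.*

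The hypotheses cover pseudolikelihood, interaction screening and non-smooth functions such as $|k-1|$. A statement about all minimisers needs some restriction on flat functions, since for $\rho=0$ the true row $h$ is a minimiser.

**Conclusion.** The parabola is optimal because any other objective function can only rescale the least-squares reconstruction and add noise to it. The size of the noise never has to be computed, which is why the free energy, the Moreau envelope and the variational problem all drop out. Theorem 1 contains Berg's result for all $q$ and extends it to non-convex objective functions. For Boltzmann samples, we make no claim about $q\ge1$ or about the best regularised reconstruction.

### References

1. H. C. Nguyen, R. Zecchina and J. Berg, Adv. Phys. **66**, 197 (2017).
2. E. Aurell and M. Ekeberg, Phys. Rev. Lett. **108**, 090201 (2012).
3. M. Vuffray, S. Misra, A. Lokhov and M. Chertkov, Adv. Neural Inf. Process. Syst. **29** (2016).
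4. J. Berg, *Statistical mechanics of the inverse Ising problem and the optimal objective function*, arXiv:1611.04281.
5. L. Bachschmid-Romano and M. Opper, arXiv:1705.05403.
6. X. Mai and Z. Liao, arXiv:1905.13742.
7. H. Taheri, R. Pedarsani and C. Thrampoulidis, *Optimality of least-squares for classification in Gaussian-mixture models*, Proc. IEEE ISIT (2020).
8. X. Mai and Z. Liao, arXiv:2410.05609.
9. T. Zhang, C. Louart, M. Tiomoko and Z. Liao, arXiv:2611.27754.
10. S. Das Gupta, Ann. Math. Statist. **36**, 1174 (1965).
11. N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu, Proc. Natl. Acad. Sci. USA **110**, 14557 (2013); Q. Zhao, P. Sur and E. Candès, Bernoulli **28**, 1835 (2022).
12. U. Radojicic, K. Nordhausen and J. Virta, arXiv:2508.02412.
13. Z. Bai and J. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices* (Springer, 2010).
14. C. Brennecke, A. Schertzer, C. Xu and H.-T. Yau, arXiv:2212.14476, Theorem 1.1.
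15. M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. II (Springer, 2011), Theorem 11.5.4; X. Bardina, D. Márquez-Carreras, C. Rovira and S. Tindel, in *Seminar on Stochastic Analysis, Random Fields and Applications IV* (2004). The moments we use are listed in A. El Alaoui and J. Gaitonde, arXiv:2212.02445, Eqs. (3.13)–(3.15).
16. M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991); R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018).
17. R. Bauerschmidt and T. Bodineau, J. Funct. Anal. **276**, 2582 (2019).

---

## Supplemental Material

We prove Theorem 2. Nothing here is needed for Theorem 1. The method of removing one sample is standard [6, 11]. We use it to derive a single linear relation, which requires no central limit theorem for the local fields.

Constants $K$ and those implied by $O(\cdot)$ are independent of $N$ and of the parameter $\gamma$ introduced in Section 2. The symbols $o$, $o_P$, $O_P$ and the term "uniformly integrable" refer to $N\to\infty$ at fixed $\gamma$. The samples are exchangeable, so an $o_P(1)$ estimate for one sample may be integrated, or averaged over $\mu$, whenever its terms are uniformly integrable.

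### 1. Properties of the samples

Let $C=\langle ss^T\rangle$, and let $R_{ab}=s^a\cdot s^b/N$ be the overlap of two samples. We quote two facts about the forward problem at $q<1$. The first is [14]

$$\|C-((1+q)I-J)^{-1}\|\to0.$$

The second [15] is that $N^2\mathbb E\langle R_{12}^4\rangle$, $N^2\mathbb E\langle R_{12}^2R_{13}^2\rangle$ and $N^2\mathbb E\langle R_{12}R_{23}R_{34}R_{41}\rangle$ tend to $3/(1-q)^2$, $1/(1-q)^2$ and $0$, respectively.

The moments $\Sigma=\langle xx^T\rangle$ and $m=\langle x\rangle$ are blocks of $C$. Since $\|J\|\to2\sqrt q$, the first fact and block inversion give, with high probability,

$$\|J\|\le2,\quad K^{-1}I\preceq C\preceq KI,\quad |h|^2\to q,\quad \tfrac1N\operatorname{tr}\Sigma^{-1}\to1+q,\quad |m-\Sigma b_0|\to0,\tag{S1}$$

where $b_0=h/(1+q)$.

The fourth cumulant tensor $\mathcal K$ of $s$ has Frobenius norm given by

$$\|\mathcal K\|_F^2=N^4\big\langle R_{12}^4-6R_{12}^2R_{13}^2+3R_{12}^2R_{34}^2+6R_{12}R_{23}R_{34}R_{41}\big\rangle.$$

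Jensen's inequality gives $\langle R_{12}^2R_{34}^2\rangle\le\langle R_{12}^2R_{13}^2\rangle$, so the second fact yields $\mathbb E\|\mathcal K\|_F^2=o(N^2)$. For symmetric $A$ we have $\operatorname{Var}(s^TAs\mid J)=2\operatorname{tr}(ACAC)+\sum\mathcal K_{ijkl}A_{ij}A_{kl}$. Hence, with high probability,

$$\operatorname{Var}(x^TAx\mid J)\le o(N)\,\|A\|_F^2\quad\text{for all }A.\tag{S2}$$

From now on we restrict to a set of couplings of probability $1-o(1)$ on which (S1) and (S2) hold uniformly. In particular, $x^TAx=\operatorname{tr}A\Sigma+o_P(1)$ if $\|A\|=O_P(1/N)$ and $A$ is independent of $x$ given $J$.

We also have, for real $\theta$,

$$\mathbb E\,e^{\theta h\cdot x}\le Ke^{q(1+\theta)^2/2},\qquad \mathbb E\Lambda^2\le K,\quad\text{where }\Lambda=\sup_{|z|=1}\frac1M\sum_\mu|x^\mu\cdot z|.\tag{S3}$$

For the first bound, write $\langle e^{\theta h\cdot x}\rangle=\langle e^{(1+\theta)h\cdot x}\rangle_0/\langle e^{h\cdot x}\rangle_0$, where $\langle\cdot\rangle_0$ is the symmetric law of $x$ at $h=0$. The denominator is at least $1$, and the numerator can be averaged over $h$. The second bound follows from symmetrisation and contraction [16], since $\|\Sigma\|\le K$ and $|x|^2=n$.

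**Lemma 1.** *There is $c_0>0$ such that, with high probability, $\sum_{\mu\notin T}(s^\mu\cdot z)^2\ge c_0N|z|^2$ for all $z\in\mathbb R^N$ and all sets $T$ of at most $c_0N$ samples.*

*Proof.* We use the Hubbard–Stratonovich decoupling, as in [17]. Put $A=J+3I$ and $\phi^\mu=As^\mu+A^{1/2}g^\mu$, with independent standard Gaussian vectors $g^\mu$. Given the $\phi^\mu$, all entries $s_j^\mu$ of the $M\times N$ sample matrix $S$ are independent, with variances $\cosh^{-2}\phi_j^\mu$.

Let $d=(\alpha-1)/4$. Since $\mathbb E[(\phi_j^\mu)^2\mid J]\le K$, the inequalities of Chebyshev and Hoeffding give a constant $\sigma>0$ such that, with high probability, every column has at most $dN$ entries of variance below $\sigma^2$. Condition on such fields, and put $Z=S-\mathbb ES$. Its entries are independent, centred and bounded, so $\|Z\|\le K\sqrt N$ with high probability [16].

Fix a small $\eta\le d$ and split the columns into at most $2/\eta$ blocks of size at most $\eta N$. Take a block $B$ and a set $T$ with $|T|\le\eta N$. Let $P$ project onto the orthogonal complement of the columns of $S$ outside $B$, the columns of $\mathbb ES$ in $B$, and the coordinate vectors in $T$. Then $P$ is independent of $Z_B$, has rank at least $2dN$, and satisfies

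$$\sum_{\mu\notin T}(s^\mu\cdot z)^2\ge|PSz|^2=|PZ_Bz_B|^2.$$

For a unit vector $y$, the mean of $|PZ_By|^2$ given $P$ is $\sum_{j,\mu}y_j^2P_{\mu\mu}\operatorname{Var}s_j^\mu\ge\sigma^2dN$. Talagrand's concentration inequality for convex Lipschitz functions [16] then gives $|PZ_By|\ge\frac12\sigma\sqrt{dN}$, except with probability $e^{-N/K}$, where $K$ does not depend on $\eta$.

Take a union bound over $B$, $T$ and $y$ in a net of sufficiently small constant mesh. There are $e^{O(\eta\ln(1/\eta))N}$ choices, so the bound succeeds for small $\eta$. Since $\|Z\|\le K\sqrt N$, we get $|PZ_Bz_B|\ge\frac14\sigma\sqrt{dN}\,|z_B|$ for all $z$. Finally, some block has $|z_B|^2\ge\eta|z|^2/2$. ∎

### 2. Smoothing the objective function

Fix $a>0$ and $0<\gamma<1$. Put $\rho_\gamma(k)=\mathbb E\rho(k+\gamma^2Y)$, where $Y$ has a two-sided exponential density whose decay rate exceeds the growth rate of $\rho$. Then $\rho_\gamma\ge\rho$ is convex and $C^2$. Its second derivative is a positive measure convolved with the exponential kernel, so for some $L=L(\gamma)$,

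$$\rho_\gamma''(k+y)\le e^{L|y|}\rho_\gamma''(k).\tag{S4}$$

From here on, $w_\rho$ denotes a minimiser of (2), and $w$ denotes the minimiser of

$$\sum_\mu\rho_\gamma(x^\mu\cdot w)+\frac{\gamma N}2|w-ah|^2.\tag{S5}$$

The penalty pulls $w$ towards $ah$, so it suffices to show that even $w$ stays away from this point. Indeed, convexity gives $\rho_\gamma((1-\gamma^2)k)\le(1-\gamma^2)\rho(k)+K\gamma^2$ and $\rho(k)\ge-K(1+|k|)$. Therefore

$$\sum_\mu\rho_\gamma\big((1-\gamma^2)x^\mu\cdot w_\rho\big)-K\gamma^2M(1+\Lambda|w_\rho|)\le\sum_\mu\rho(x^\mu\cdot w_\rho)\le\sum_\mu\rho_\gamma(x^\mu\cdot w).$$

Comparing $w$ with $(1-\gamma^2)w_\rho$ in (S5) now gives

$$|w-ah|^2\le|w_\rho-ah|^2+K\gamma(1+\Lambda)\quad\text{whenever }|w_\rho-ah|\le a.\tag{S6}$$

Write $k^\mu=x^\mu\cdot w$, $\psi_\mu=-\rho_\gamma'(k^\mu)$ and $D_\mu=\rho_\gamma''(k^\mu)$. Strong convexity gives $|w|\le K(1+\Lambda/\gamma)$, also when a sample is removed. Stationarity reads

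$$\sum_\mu\psi_\mu x^\mu=\gamma N(w-ah).\tag{S7}$$

We claim that $|\psi_\mu|(1+|h\cdot x^\mu|)$ and $D_\mu$ are uniformly integrable. The quantities $f_\mu=-\psi_\mu k^\mu-\rho_\gamma(k^\mu)$ are at least $-\rho_\gamma(0)$. By (S7), their sum is at most $KN(1+\Lambda|w|)$, so they are bounded in $L^1$.

By convexity, $|\psi_\mu|y\le f_\mu+\max\rho_\gamma(\pm y)$ for $y>0$. Take $y=\theta(1+|h\cdot x^\mu|)$. This bounds $|\psi_\mu|(1+|h\cdot x^\mu|)$ by $|f_\mu|/\theta$ plus a variable which is bounded in $L^2$ by (S3). Since $\theta$ can be arbitrarily large, the first part of the claim follows. The second follows because (S4) implies $D_\mu\le\rho_\gamma''(0)+L|\psi_\mu+\rho_\gamma'(0)|$.

### 3. Removing one sample

Let $H=\gamma NI+\sum_\mu D_\mu x^\mu x^{\mu T}$ be the Hessian of (S5) at $w$. Put $Q=H^{-1}$ and $\ell_\mu=D_\mu x^{\mu T}Qx^\mu\in[0,1]$. We omit the index when $\mu=1$, and a prime on a quantity means that it is computed without sample $1$.

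**Lemma 2.** *We have $Q-Q'=o_P(1)$ in trace norm, and*

$$w-w'=\psi Q'x+o_P(N^{-1/2}),\qquad Qx=(1-\ell)Q'x+o_P(N^{-1/2}).$$

*Proof.* Put $\Delta=w-w'$. Then $\tilde H\Delta=\psi x$, where $\tilde H=\gamma NI+\sum_{\nu>1}\tilde D_\nu x^\nu x^{\nu T}$ is the Hessian without sample $1$, averaged over the segment from $w'$ to $w$. It follows that $|x^\nu\cdot\Delta|\le|\psi|/\gamma$ and $\Delta^T\tilde H\Delta\le\psi^2/\gamma$. By (S4), $|D'_\nu-\tilde D_\nu|\le O_P(1)\tilde D_\nu|x^\nu\cdot\Delta|$, uniformly in $\nu$.

Let $\zeta_\nu=x^TQ'x^\nu$ for $\nu>1$. By (S2), $\langle(x\cdot y)^4\rangle\le o(N)|y|^4$ for all $y$. Since $|Q'x^\nu|^2\le1/(\gamma^2N)$, we get $\sum_\nu\mathbb E\zeta_\nu^4=o(1)$, and so $\max_\nu|\zeta_\nu|=o_P(1)$.

The vector $z=\tilde H^{-1}x-Q'x$ satisfies $\tilde Hz=\sum_{\nu>1}(D_\nu'-\tilde D_\nu)\zeta_\nu x^\nu$. By the Cauchy–Schwarz inequality,

$$z^T\tilde Hz\le O_P(1)\max_\nu|\zeta_\nu|\,(\Delta^T\tilde H\Delta)^{1/2}(z^T\tilde Hz)^{1/2}.$$

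Thus $|z|=o_P(N^{-1/2})$, which proves the formula for $w-w'$.

It also shows that $x^\nu\cdot\Delta=\psi(\zeta_\nu+x^\nu\cdot z)=o_P(1)$ uniformly in $\nu>1$. By (S4), $D_\nu=(1+o_P(1))D_\nu'$ uniformly, so $(H-Dxx^T)^{-1}=Q'+o_P(1/N)$ in operator norm. The Sherman–Morrison formula gives the other two claims. ∎

Next put $G=(X^TX)^{-1}$ if $X^TX\succeq c_0NI$, and $G=0$ otherwise. By Lemma 1, $G$ and $G'$ are true inverses with high probability. We may thus take $b=GX^T\mathbf 1$, which satisfies $|b|\le K$.

The Sherman–Morrison formula and (S2) give $x^TGx=\operatorname{tr}G\Sigma/(1+\operatorname{tr}G\Sigma)+o_P(1)$. The main term is the same for every sample, while the left side averages to $n/M$. Hence $x^TGx\to1/\alpha$, and

$$Gx=(1-1/\alpha+o_P(1))\,G'x.\tag{S8}$$

We now relate the three traces

$$u=\operatorname{tr}Q,\qquad v=\operatorname{tr}Q\Sigma,\qquad t=N\operatorname{tr}QG\Sigma,$$

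which satisfy $u,|t|\le Kv$ and $\gamma v\le K$. By Lemma 2, (S2) and (S8), up to errors $o_P(1)$,

$$\ell=D(1-\ell)v,\qquad v\,Dx^TQ\Sigma^{-1}x=vD(1-\ell)u=\ell u,\qquad Nx^TQGx=(1-\ell)(1-1/\alpha)t.$$

Average the last two relations over the samples, using the identities

$$\sum_\mu\ell_\mu=n-\gamma Nu,\qquad \sum_\mu D_\mu x^{\mu T}Q\Sigma^{-1}x^\mu=\operatorname{tr}\Sigma^{-1}-\gamma N\operatorname{tr}Q\Sigma^{-1},\qquad \sum_\mu x^{\mu T}QGx^\mu=u.$$

Up to $o_P(1)$, this gives $u=(1+q)v+O(\gamma v^2)$ and $u=(\alpha-1+\gamma u)(1-1/\alpha)t$. Therefore

$$(\alpha-1)t=\frac{\alpha(1+q)}{\alpha-1}\,v+O(\gamma v^2)+o_P(1).\tag{S9}$$

### 4. The orthogonality relation

Let $k_0$ be the minimum point of $\rho$, or put $k_0=1$ if there is none. If $k_0=0$, then $w_\rho=0$ with high probability by Lemma 1, and the bound in Theorem 2 is trivial. So assume $k_0\ne0$. Define

$$\kappa=\frac1{1+q}+\frac{1+q}{q(\alpha-1)}=\frac1{(1+q)c_B^2}.$$

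**Lemma 3.** *Let $\chi$ be a smooth, compactly supported function of $|w-ah|^2$ with values in $[0,1]$. Then*

$$\lim_{\gamma\to0}\limsup_{N\to\infty}\big|\mathbb E[\chi\,w\cdot(\kappa h-b)]\big|=0.$$

*Proof.* We express both $w\cdot b$ and $w\cdot h$ through $\bar\psi=M^{-1}\sum_\mu\psi_\mu$.

*The overlap with $b$.* Put $e_\mu=1-b_0\cdot x^\mu$, so that $b-b_0=G\sum_\mu e_\mu x^\mu$ when $G\neq0$. For any bounded vector $y$ that depends symmetrically on the samples,

$$\mathbb E[y\cdot(b-b_0)]=\mathbb E[Me\,y^TGx]+o(1).\tag{S10}$$

The integrand on the right is uniformly integrable, by (S3) and the bound $\mathbb E(My^TGx)^2=M\,\mathbb E\,y^TGy\le K$. For $y=\chi w$, Lemma 2 and (S8) show that it equals

$$(\alpha-1)\,e\,\big(\chi'Nw'^TG'x+\chi t\psi\big)+o_P(1).$$

Both terms are uniformly integrable. The first has mean $o(1)$, because $\chi'NG'w'$ is bounded and independent of $x$ given $J$, while $\langle ex\rangle=m-\Sigma b_0\to0$. In the second we may replace $e\psi$ by its average over the samples. By (S7), this average is $\bar\psi+O(\gamma)$ when $\chi>0$. Thus

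$$\mathbb E[\chi\,w\cdot(b-b_0)]=(\alpha-1)\mathbb E[\chi t\bar\psi]+O(\mathbb E\,\chi\gamma v)+o(1).\tag{S11}$$

*The overlap with $h$.* From (1) we have $\nabla_h\ln P(X\mid J)=M(\hat m-m)$, and from (S7) we have $\partial w/\partial h=a\gamma NQ$. Gaussian integration by parts in $h$ gives

$$\mathbb E[\chi\,w\cdot h]=\frac qN\,\mathbb E\big[M\chi\,w\cdot(\hat m-m)+a\gamma N\chi u+w\cdot\nabla_h\chi\big].$$

This identity averages over all couplings. Those excluded in Section 1 contribute $o(1)$, because the bounds $\chi|w|+|w\cdot\nabla_h\chi|\le K(1+|h|)$, $\gamma u\le1$ and $\mathbb E[|\hat m-m|^2\mid J]\le1$ hold for every $J$.

By exchangeability we may replace $\hat m$ by $x$. Lemma 2 gives $\chi\,w\cdot(x-m)=\chi'w'\cdot(x-m)+\chi v\psi+o_P(1)$, where the first term on the right has mean zero. Uniform integrability follows from $|w\cdot x|\le|w'\cdot x|+|\psi|/\gamma$. Hence

$$\mathbb E[\chi\,w\cdot h]=\alpha q\,\mathbb E[\chi v\bar\psi]+O(\mathbb E\,\chi\gamma v)+o(1).\tag{S12}$$

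Combining (S9), (S11) and (S12) eliminates $\bar\psi$ from the leading terms. With $\Psi=M^{-1}\sum_\mu|\psi_\mu|$, we obtain

$$\big|\mathbb E[\chi\,w\cdot(\kappa h-b)]\big|\le K\,\mathbb E[\chi\,\gamma v\,(1+v\Psi)]+o(1).\tag{S13}$$

*The remainder.* Lemma 2 gives $v\psi=w\cdot x-w'\cdot x+o_P(1)$. When $\chi>0$ we have $|w|\le K$, and also $|w'|\le K$ with high probability. Averaging over the samples, we find that $\chi v\Psi\le\chi U$ up to an error $o(1)$ in $L^1$. Here $U$ is $K\Lambda$ plus the sample average of $|w'\cdot x|\,1_{\{|w'|\le K\}}$, so $\mathbb EU^2\le K$ uniformly in $\gamma$.

On the other hand, $\Psi$ is not small. Apply Lemma 1 to $z=(-k_0,w)$, for which $|s^\mu\cdot z|=|k^\mu-k_0|$. It shows that at least $c_0N$ fields satisfy $|k^\mu-k_0|^2\ge c_0k_0^2N/M$. If $\chi>0$ and $\Lambda\le\Lambda_0$, at least $c_0N/2$ of these also satisfy $|k^\mu|\le K\Lambda_0$. These fields lie in a fixed compact set containing no minimum point of $\rho$. On this set, $|\rho_\gamma'|$ is bounded below uniformly in small $\gamma$, since the convex functions $\rho_\gamma$ converge to $\rho$.

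On this event $\Psi$ is therefore bounded below, and $v\le K(\Lambda_0)U+o_P(1)$. Since $\gamma v\le K$ always, and $\mathbb P(\Lambda>\Lambda_0)\le K/\Lambda_0^2$, it follows that $\limsup_N\mathbb E[\chi(\gamma v)^2]\to0$ as $\gamma\to0$. The Cauchy–Schwarz inequality applied to (S13) finishes the proof. ∎

### 5. The optimal objective function for Boltzmann samples

We first evaluate least squares. Put $\omega=h\cdot(b-b_0)$ and apply (S10) to $y=h\tanh\omega$. Since $b-b'=(1-x\cdot b')Gx=o_P(1)$, the integrand is $(\alpha-1)e\,Ny'^TG'x+o_P(1)$, which has mean $o(1)$ as before. Thus $\mathbb E[\omega\tanh\omega]\to0$, which means

$$b\cdot h\to\frac q{1+q}.$$

Now apply Lemma 3 to $\rho(k)=k^2-2k$ with $a=1$. By Lemma 1, $w=b+O(\gamma)$ with high probability, so $\mathbb E[\chi(|b-h|^2)\,(\kappa\,b\cdot h-|b|^2)]\to0$ for every cutoff $\chi$. Since $b$ is bounded and $|b-h|^2-|b|^2$ tends to a constant, every limiting distribution of $|b|^2$ is concentrated at $\kappa q/(1+q)$. Hence

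$$|b|^2\to\frac q{(1+q)^2c_B^2},\qquad\cos(b,h)\to c_B.$$

For $\delta=(1+q)c_B$ we get $|\delta b|^2\to q$, and (4) gives $\epsilon^2\to2(1-c_B)$.

For general $\rho$, put $p=\kappa h-b$ and $r=\sqrt{q(1-c_B^2)}<1$. The limits just obtained give $|p|\to\kappa r$ and $h\cdot p/|p|\to r$, so

$$w\cdot p\ge|p|\,\big(ar-|w-ah|-o_P(1)\big).$$

Given a small $\eta>0$, choose $\chi$ equal to $1$ for $|w-ah|\le ar-2\eta$ and to $0$ for $|w-ah|\ge ar-\eta$. Lemma 3 then forces $\mathbb E\chi\to0$, as $N\to\infty$ and then $\gamma\to0$. By (S6), with high probability every minimiser of (2) satisfies $|w_\rho-ah|\ge ar-3\eta$. Since $\eta$ is arbitrary, squaring gives

$$2a\,w_\rho\cdot h\le|w_\rho|^2+a^2qc_B^2+o_P(1)\qquad\text{for each fixed }a>0.$$

By (4), $\epsilon^2\ge2$ unless $|w_\rho|$ lies in a fixed compact subinterval of $(0,\infty)$. On that interval, choose $a$ from a fine finite grid, as close as possible to $|w_\rho|/(c_B\sqrt q)$. Letting the mesh tend to zero yields $\cos(w_\rho,h)\le c_B+o_P(1)$. Together with (4), this proves Theorem 2. ∎
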